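# Threshold truncation of the adaptive cluster expansion: error exponents and divergence on weakly perturbed Ising chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive cluster expansion of Cocco and Monasson infers Ising couplings from correlations by keeping the clusters of spins whose entropies exceed a threshold Θ. On the nearest-neighbour chain it is exact at every small threshold, whatever the correlation length ξ. We show that this property is unstable. We perturb a uniform ferromagnetic chain of arbitrary magnetization by a sufficiently weak ferromagnetic second-neighbour coupling, or by sufficiently weak read-out noise, and give the algorithm exact correlations. We determine the worst-case exponents of its errors as Θ → 0, up to corrections that vanish with the perturbation. The error on the entropy is unbounded once ξ exceeds the limit ξ_c of absolute convergence, which is half the value predicted by the random sign model. The error on the couplings is unbounded already for ξ > ξ_c − 1/log 2.

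## I. Introduction

In the inverse Ising problem one is given the means and pair correlations of $N$ binary variables, and looks for the fields and couplings that reproduce them. Cocco and Monasson [1,2] write the entropy of the fitted model as a sum of contributions $\Delta S_\Gamma$, one for each subset, or cluster, $\Gamma$ of variables. Their algorithm grows clusters recursively, keeps those with $|\Delta S_\Gamma|\ge\Theta$, and lowers $\Theta$ until the data are reproduced. It has since been released as software [3] and adapted to the direct problem [4].

The series alternates in sign, so the order of summation matters. The analysis of this point in [2] rests on the nearest-neighbour chain. There, the $2^{d-1}$ clusters with the same two end points at distance $d$ form a *packet*. Their entropies are equal up to sign, and of order $e^{-\Omega d/\xi}$, where $\Omega$ is an integer recalled below. Three conclusions are drawn in [2]:

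- The series converges absolutely for $\xi<\xi_c=\Omega/\log2$. Beyond $\xi_c$, truncation by cluster size diverges.
- Truncation by threshold is exact for all $\xi$, because a packet is kept or dropped as a whole and sums to zero when $d\ge2$.
- When noise splits the packets, the signs are modelled as independent coin flips. This *random sign model* predicts convergence for $\xi<2\xi_c$, and more generally whenever $\sum(\Delta S_\Gamma)^2$ is finite per site.

The second conclusion depends on an exact degeneracy. We ask whether it survives a small change of the model, with perfect sampling. For two weak perturbations the answer is no. They sort each packet approximately by cluster size, which is close to the worst possible order. With $\mathcal N$ selected clusters per site, the error on the entropy reaches essentially $\Theta\mathcal N$, instead of $\Theta\sqrt{\mathcal N}$. The threshold therefore meets the same barrier $\xi_c$ as truncation by size. The inferred couplings become unbounded earlier still, while the entropy series is absolutely convergent.

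We know of no earlier rigorous analysis of this truncation beyond the cases in [2]. Cancellations on Markov chains also appear in information theory [5]. The exact one-dimensional solutions of [6,7] sum over a prescribed family of clusters, and small-correlation expansions are developed in [8,9]. Summing by decreasing magnitude is known to make some Fourier series diverge [10]. Two of our tools are borrowed: the decomposition into irreducible pieces of Ornstein–Zernike theory [11], and the classical detection of oscillations through the poles of a Dirichlet series [12].

Section II gives the definitions and the result. Section III describes the entropies of clusters of arbitrary size, and Section IV analyses the truncation. Section V discusses the scope of the result. Technical proofs are in the appendices.

## II. Definitions and main result

### A. The expansion and the algorithm

The spins $\sigma_i=0,1$ have a common mean $p\in(0,1)$. We put $s_i=(\sigma_i-p)/\sqrt{p(1-p)}$, so that $s_i^2=1+\gamma s_i$ with $\gamma^2=(1-2p)^2/(p(1-p))$. The data are $M_{ij}=\langle s_is_j\rangle$.

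For a finite set $A$, let $S_A$ be the largest entropy of a law on $A$ with these means and correlations. The maximizer is an Ising measure, which we call the *fit*. The reference entropy $S_0$ is either $0$ or $S_{MF}=\frac12\log\det M$. With $S^*_A=S_A-(S_0)_A$,

$$\Delta S_\Gamma=\sum_{A\subset\Gamma}(-1)^{|\Gamma\setminus A|}S^*_A,\qquad \Delta J_{ij,\Gamma}=-\frac{\partial\Delta S_\Gamma}{\partial M_{ij}}.\tag{1}$$

Couplings are normalized as coefficients of $s_is_j$. We write $K=|\Gamma|$.

The algorithm [2, Sec. V] selects all single sites. It then selects a cluster of size $K\ge2$ if it is the union of two selected clusters of size $K-1$ and $|\Delta S_\Gamma|\ge\Theta$. The outputs $S(\Theta)$ and $J_{ij}(\Theta)$ are the reference values plus the sums of (1) over the selected clusters.

A pair with $M_{ij}=u$ has cluster entropy $F(u)$, where $F(0)=0$ and

$$F'(u)=-p(1-p)\log\Big(1+\frac{u}{p(1-p)(1-u)^2}\Big)+\mathbf 1_{\{S_0=S_{MF}\}}\frac u{1-u^2}.$$

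The first term is largest in modulus at $p=\frac12$, where its modulus is $\operatorname{artanh}u<u/(1-u^2)$. Hence $F$ and $F'$ have constant sign on $(0,1)$. As $u\to0$, $F(u)$ is equivalent to $-u^2/2$, $\gamma^2u^3/6$ or $u^4/6$ in the three cases below. This power defines $\Omega$.

| Case | $\Omega$ | $(\Omega-1)/\log2$ | $\xi_c$ | $2\xi_c$ |
|---|---|---|---|---|
| $S_0=0$ | 2 | 1.44 | 2.89 | 5.77 |
| $S_0=S_{MF}$, $p\ne\frac12$ | 3 | 2.89 | 4.33 | 8.66 |
| $S_0=S_{MF}$, $p=\frac12$ | 4 | 4.33 | 5.77 | 11.54 |

### B. Two perturbed chains

Bond $e$ joins sites $e-1$ and $e$ and carries a parameter $x_e$. The nearest-neighbour chain has the *Markov matrix* $M^0_{il}=x_{i+1}\cdots x_l$. We perturb it with parameters $g_j$ attached to the sites.

- **Chain A (second-neighbour coupling).** On each triple $(j-1,j,j+1)$ take the fit to the correlations $x_j$, $x_{j+1}$ and $M_{j-1,j+1}=x_jx_{j+1}(1+g_j)$. Glue these laws along their common pairs into a second-order Markov chain. This is an Ising chain with first- and second-neighbour couplings.
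- **Chain B (read-out noise).** Set $M_{il}=M^0_{il}\prod_{i<j<l}(1+g_j)$.

In both chains $M_{il}$ depends only on the parameters between $i$ and $l$, and

$$g_j=0\quad\Longrightarrow\quad M_{il}=M_{ij}M_{jl}\quad(i<j<l).\tag{2}$$

The *uniform* chains have $x_e=x=e^{-1/\xi}$ and $g_j=g>0$. In chain A the second-neighbour coupling is then positive and of order $g$. Chain B is a nearest-neighbour chain with parameter $x(1+g)$, in which each spin is replaced by an independent draw with probability $1-(1+g)^{-1/2}$. For both, Appendix B shows that

$$M_{0r}=x^r\big(1+(r-1)g+O_r(g^2)\big),\qquad M_{0r}=\tilde x^{\,r}\big(c+O(g2^{-r})\big),\tag{3}$$

with $\tilde x=x+O(g)$ and $c=1+O(g)$. In particular $M_{0r}$ is positive and decreasing in $r$ for small $g$.

### C. Errors as functions of the threshold

We run the algorithm on $N$ consecutive sites of a uniform chain, and let this interval grow to $\mathbb Z$. If $S$ and $J$ denote the exact solution on these sites, the errors are

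$$E_S(\Theta)=\lim_N\frac{|S(\Theta)-S|}N,\qquad E_J(\Theta)=\sup_{r\ge1}\lim_N|J_{0r}(\Theta)-J_{0r}|.$$

Let $\mathcal P_d$ be the packet of clusters with leftmost site $0$ and rightmost site $d\ge1$.

**Theorem.** *Fix $p\in(0,1)$, $\xi>0$, the reference entropy, and $\delta>0$. Put*

$$\alpha_S=\frac\xi{\xi_c}-1,\qquad \alpha_J=\frac\xi{\xi_c}-1+\frac1\Omega.$$

*There are $C$ and $g_0>0$ such that the following holds for both uniform chains and all $0<g<g_0$.*

*(a) Every $\Gamma\in\mathcal P_d$ satisfies $C^{-1}e^{-Cgd}\le|\Delta S_\Gamma|/x^{\Omega d}\le Ce^{Cgd}$. The sums of $\Delta S_\Gamma$ and of $\Delta J_{ij,\Gamma}$ over $\mathcal P_d$ are at most $C(Cg)^{d-1}$ in modulus.*

*(b) Besides single sites, the algorithm selects exactly the clusters with $|\Delta S_\Gamma|\ge\Theta$. For small $\Theta$ their number per site lies between $\Theta^{-\xi/\xi_c+\delta}$ and $\Theta^{-\xi/\xi_c-\delta}$.*

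*(c) The limits defining the errors exist. For $(E,\alpha)=(E_S,\alpha_S)$ and for $(E,\alpha)=(E_J,\alpha_J)$,*

$$E(\Theta)\le\Theta^{-\alpha-\delta}\ \text{ for all small }\Theta,\qquad \int_0^1E(\Theta)\,\Theta^{\alpha-\delta}\,\frac{d\Theta}\Theta=\infty.$$

In particular $E(\Theta)\ge\Theta^{-\alpha+2\delta}$ for arbitrarily small $\Theta$. The same holds for the average of $E$ over $[\Theta,2\Theta]$. For sufficiently small $g>0$ we obtain two consequences:

- If $\xi>\xi_c$, then $E_S$ is unbounded as $\Theta\to0$. For $\xi<2\xi_c$ this happens although the squared cluster entropies are summable.
- If $\xi>(\Omega-1)/\log2$, then $E_J$ is unbounded. For $\xi<\xi_c$ this happens although the entropy series converges absolutely.

## III. Properties of the cluster entropies

From now on $C<\infty$ and $\theta\in(x,1)$ denote constants that may change from line to line. Unless stated otherwise they do not depend on $g$, $d$ or $\Gamma$.

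### A. Analyticity, cut sites and weak bonds

We use the norm $\|M\|=\max_i\sum_j|M_{ij}|$. The first lemma is proved in Appendix B.

**Lemma 1.** *There are $\eta,\eta'>0$, independent of the number $n$ of spins, with the following properties. The function $S^*$ extends analytically, with $|S^*|\le Cn$, to complex data within distance $\eta$ of a Markov matrix with all $x_e\in[0,x]$. The data of chains A and B are analytic in the parameters, and within $\eta/2$ of such a matrix, when all $|g_j|<\eta'$ and all $x_e$ are within $\eta'$ of $[0,x]$.*

Restriction to a subset preserves this neighbourhood. So $\Delta S_\Gamma$, and its derivative in any direction of bounded norm, are at most $C^K$ for these parameters.

The second lemma is the cancellation property of [2], in a local form.

**Lemma 2.** *Suppose that $g_j=0$, that $j\notin\Gamma$, and that $\Gamma$ has sites on both sides of $j$. Then $\Delta S_{\Gamma\cup j}=-\Delta S_\Gamma$ and $\Delta J_{il,\Gamma\cup j}=-\Delta J_{il,\Gamma}$ for all $i,l$.*

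*Proof.* Split $A\subset\Gamma$ into its parts $L,R$ on the two sides of $j$. Glue the fits on $L\cup j$ and $R\cup j$ so that the sides are independent given $s_j$. A binary spin has $\langle s_i\mid s_j\rangle=M_{ij}s_j$, so by (2) the glued Ising measure is the fit on $A\cup j$. Its entropy and couplings are therefore sums of a function of $L$ and a function of $R$. Gluing Gaussian laws gives the same for $S_{MF}$. Such sums are annihilated in

$$\Delta S_{\Gamma\cup j}+\Delta S_\Gamma=\sum_{A\subset\Gamma}(-1)^{|\Gamma\setminus A|}S^*_{A\cup j},$$

and in the corresponding formula for the couplings. ∎

We treat entropies and couplings together. Fix an integer $k\ge2$, on which constants may depend, and write $x_e=w_e^k$. In the uniform chains $w_e=y:=x^{1/k}$. Let $D_\Gamma$ and $m$ be either

$$D_\Gamma=(-1)^K\Delta S_\Gamma,\qquad m=k\Omega,\tag{4a}$$

or

$$D_\Gamma=-(-1)^K\sum_{i<l}w_{i+1}\cdots w_l\,\Delta J_{il,\Gamma},\qquad m=k(\Omega-1)+1.\tag{4b}$$

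For two sites joined by one bond, $D$ equals $F(w^k)$ or $wF'(w^k)$. Both have the form $fw^m(1+O(w))$ with $f\ne0$. By Lemma 2, at $g=0$ all clusters of $\mathcal P_d$ have the same nonzero value $D^0_d$, obtained by setting $w=y^d$.

Call a bond *free* if $g_j=0$ at both its ends. For clusters in $\mathcal P_d$ the values of $g_j$ at $j=0$ and $j=d$ play no role, and we set them to zero. The third lemma is proved in Appendix C.

**Lemma 3.** *Let $e$ be a free bond with sites of $\Gamma$ on both sides. As $w_e\to0$,*

$$D_\Gamma=w_e^m\,\mathcal L\,\mathcal R+O(w_e^{m+1}),\qquad \Delta J_{il,\Gamma}=O(x_e^{\Omega-1}).$$

*Here $\mathcal L$ depends only on the parameters and the part of $\Gamma$ to the left of $e$, and $\mathcal R$ only on those to the right.*

### B. Cluster entropies as a gas of intervals

Formula (1) expresses an exponentially small number through $2^K$ terms of order one or more. We need its value with good relative accuracy.

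Let $|I|$ be the number of sites of an interval $I\subset[0,d]$. A family $\Phi_I(\Gamma)$ is *homogeneous* if $\Phi_I$ depends only on $|I|$, on the pattern $\Gamma\cap I$ inside $I$, and on which of the sites $0,d$ belong to $I$.

**Proposition 4.** *For the uniform chains, small complex $g$ and $\Gamma\in\mathcal P_d$,*

$$D_\Gamma=D^0_d\,\exp\sum_{I\subset[0,d]}\Phi_I(\Gamma),\qquad |\Phi_I|\le C|g|\theta^{|I|},\tag{5}$$

*where $\Phi$ is homogeneous, analytic in $g$, and real for real $g$. Moreover*

$$|\Delta J_{il,\Gamma}|\le Cx^{(\Omega-1)d}e^{C|g|d},\tag{6}$$

*and part (a) of the Theorem holds.*

*Proof.* **Step 1: expansion in the perturbed sites.** For $U\subset\{1,\dots,d-1\}$, let $D_\Gamma[U]$ be the value of $D_\Gamma$ when $g_j=g$ on $U$ and $g_j=0$ elsewhere. Then

$$D_\Gamma=\sum_UG_U,\qquad G_U=\sum_{U'\subset U}(-1)^{|U\setminus U'|}D_\Gamma[U'].$$

By Lemma 2, $G_U$ is unchanged if we delete from $\Gamma$ its inner sites outside $U$. At most $|U|+2$ sites then remain.

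The bonds with no end in $U$ form at most $|U|+1$ maximal runs, which we call *gaps*. By (2), a gap enters only through the product $w$ of its $w_e$, so it can be replaced by a single free bond.

Regard $G_U$ as a function of the gap variables and of separate variables $g_j$, $j\in U$. By Lemma 1 it is analytic and bounded by $C^{|U|+1}$ on a product of fixed neighbourhoods of $[0,y]$ and of $0$. It vanishes when any $g_j$ vanishes. By Lemma 3 it vanishes to order $m$ in each gap variable.

In each gap variable, split $G_U$ into its term of order $w^m$ and the remainder. We say that the gap is *cut* or *kept*, respectively. By the maximum principle, the operation $\varphi\mapsto(\varphi(w)-\varphi(0))/w$ multiplies the supremum norm by at most a constant. Applying it in each variable bounds every resulting term by

$$C(C|g|)^{|U|}\prod_{\rm cut}w^m\prod_{\rm kept}w^{m+1}.\tag{7}$$

**Step 2: packet sums and couplings.** At most $2|U|$ bonds lie outside the gaps. The same argument applied to $(-1)^K\Delta J_{il,\Gamma}$ therefore gives $|G_U|\le C(C|g|)^{|U|}x^{(\Omega-1)d}$. Summing over $U$ proves (6).

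Since $G_U$ depends on $\Gamma$ only through $\Gamma\cap U$, the sum of $(-1)^KG_U$ over $\mathcal P_d$ vanishes unless $U$ contains all $d-1$ inner sites. This proves the bound on the packet sums in (a).

**Step 3: factorization.** Delete the cut gaps from $[0,d]$, and call the remaining intervals $I_0,\dots,I_n$ the *pieces*. The first and last pieces may be single sites.

Let $H(I_0|\cdots|I_n)$ be the coefficient of $\prod_{\rm cut}w^m$ in $D$, divided by $f$ and by $w_e^m$ for every bond in the pieces. Let $\circ$ denote a piece made of one site of the cluster, so that $H(\circ|\circ)=1$. The product form in Lemma 3 gives $H(L|R)=H(L|\circ)H(\circ|R)$. Using this at each cut in turn,

$$H(I_0|\cdots|I_n)=H(I_0|\circ)\,H(\circ|I_1|\circ)\cdots H(\circ|I_n).$$

The differences in the $g_j$, and the remainders in the kept gaps, each act on one factor. Hence every term of Step 1 equals $fy^{md}$ times a product of weights, one per piece. Single-site pieces have weight one.

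Conversely, a term is specified by a family of disjoint intervals, each with at least one bond, and by the trace of $U$ on the interior of each. The only constraint is that an end of an interval, other than $0$ or $d$, be adjacent to a point of that trace.

Let $W(I)$ be the sum of the weights of the piece $I$ over its allowed nonempty traces. We apply (7) to the chain defining its factor. A trace with $t$ points contributes at most $C(C|g|)^ty^{|I|}$, so

$$|W(I)|\le Cy^{|I|}\big[(1+C|g|)^{|I|}-1\big]\le C|g|\theta^{|I|}.$$

The family $W$ is homogeneous.

**Step 4: exponentiation.** An empty trace is allowed only for $I=[0,d]$. Its weight $\omega=O(y^d)$ satisfies $D^0_d=fy^{md}(1+\omega)$, and $1+\omega$ is bounded away from zero. Let $\Xi$ be the sum of $\prod W(I)$ over families of disjoint intervals. Then

$$\frac{D_\Gamma}{D^0_d}=\frac{\Xi+\omega}{1+\omega}=\Xi-\frac{\omega}{1+\omega}(\Xi-1).$$

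Since $|\Xi-1|\le e^{C|g|d}-1$, the last term is $O(|g|\theta^d)$. We absorb it into $W([0,d])$. The interval gas estimate of Appendix A now gives (5), and with it the first statement of (a). ∎

### C. Splitting of the packets

Let $q=2$ if $\Omega\le3$, and $q=3$ if $\Omega=4$. Appendix C shows that for each fixed $\Gamma\in\mathcal P_d$,

$$(-1)^K\Delta S_\Gamma=F(M_{0d})\Big[1-g^q\sum_{j\in\Gamma\setminus\{0,d\}}\nu(x^j,x^{d-j})+O(g^{q+1})\Big],\tag{8}$$

where $\nu$ is symmetric, smooth and strictly positive on $[0,x]^2$.

Proposition 4 makes this uniform in $\Gamma$. In case (4a), let $\Psi_I(\Gamma)$ be $\Phi_I(\Gamma)-\Phi_I(\{0,d\})$ with its Taylor terms of order at most $q$ in $g$ removed. The sum of the removed terms is identified by (8), and Cauchy's estimate bounds the rest:

$$|\Delta S_\Gamma|=|F(M_{0d})|\exp\Big[-g^q\sum_{j\in\Gamma\setminus\{0,d\}}\nu(x^j,x^{d-j})+\sum_I\Psi_I(\Gamma)\Big],\qquad|\Psi_I|\le Cg^{q+1}\theta^{|I|}.\tag{9}$$

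The family $\Psi$ is homogeneous.

## IV. Truncation of the expansion

### A. Selected clusters and upper bounds

By (9), deleting an inner site increases $\log|\Delta S_\Gamma|$ by at least $g^q\min\nu-Cg^{q+1}>0$. A cluster above threshold with $K\ge4$ is thus the union of two clusters of size $K-1$ above threshold. For $\{0,j,d\}$ we use $\{0,d\}$ and $\{0,j\}$, since $|F(M_{0j})|>|F(M_{0d})|$. Induction on $K$ shows that the algorithm finds every cluster above threshold.

Put $\ell=(\xi/\Omega)\log(1/\Theta)$. By (a), the packets with $d<(1-Cg)\ell-C$ are wholly selected, and those with $d>(1+Cg)\ell+C$ are wholly discarded. Since $2^\ell=\Theta^{-\xi/\xi_c}$, this proves (b).

The errors are sums over the discarded clusters. By (a), the wholly discarded packets contribute a convergent series, of total $O(x^{\Omega\ell})$ at fixed small $g$. This gives the existence of the limits.

By (a) and (6), the packets in between contribute at most $C\ell^2e^{Cg\ell}$ times $(2x^\Omega)^\ell=\Theta^{-\alpha_S}$ to $E_S$. They contribute at most the same factor times $(2x^{\Omega-1})^\ell=\Theta^{-\alpha_J}$ to $E_J$. The upper bounds in (c) follow.

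### B. Lower bounds

If $\nu$ were constant and $\Psi$ zero, the threshold would cut a packet at a definite size $K$. The alternating sum would then leave $\binom{d-2}{K-2}$ uncancelled terms. This is only a guide: for large $d$ our bound on $\Psi$ exceeds the spacing between sizes, and different packets overlap. We therefore Fourier analyse the error in $\log\Theta$, at the frequency where each added site contributes a phase $-1$ that compensates its sign.

**Step 1: a Dirichlet series.** Take either definition in (4), and set

$$\mathcal E(\Theta)=-\sum_{d\ge1}\ \sum_{\Gamma\in\mathcal P_d,\ |\Delta S_\Gamma|<\Theta}(-1)^KD_\Gamma.$$

Define $\alpha$ by $2y^mx^{\Omega\alpha}=1$. In case (4a), $|\mathcal E|=E_S$ and $\alpha=\alpha_S$. In case (4b), translation invariance gives $|\mathcal E|\le E_J\sum_{r\ge1}y^r$, and $\alpha=\alpha_J-1/(k\Omega)$. We choose $k$ with $1/(k\Omega)<\delta/2$. It then suffices to prove

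$$\int_0^1|\mathcal E(\Theta)|\,\Theta^{\alpha-\delta/2}\,\frac{d\Theta}\Theta=\infty.\tag{10}$$

Consider

$$\zeta(z)=\sum_{d\ge1}Z_d(z),\qquad Z_d(z)=\sum_{\Gamma\in\mathcal P_d}(-1)^KD_\Gamma\,|\Delta S_\Gamma|^z.$$

By (5), this converges absolutely for $\operatorname{Re}z>\alpha+Cg$. Let $\Theta_1>1$ exceed all the $|\Delta S_\Gamma|$, and let $\Sigma=\sum_dZ_d(0)$, which converges by (a). For large $\operatorname{Re}z$, termwise integration gives

$$\zeta(z)=z\int_0^{\Theta_1}\big(\Sigma+\mathcal E(\Theta)\big)\Theta^{z-1}d\Theta=\Sigma\,\Theta_1^z+z\int_0^{\Theta_1}\mathcal E(\Theta)\Theta^{z-1}d\Theta.$$

If (10) failed, $\zeta$ would extend analytically to $\operatorname{Re}z>\alpha-\delta/2$. We shall find a pole there.

**Step 2: the resonant frequency.** Put $\nu_j=\nu(x^j,0)$ and $\nu_\infty=\nu(0,0)$. Choose $\tau$ close to $\pi/\nu_\infty$, such that $\tau\nu_j\notin2\pi\mathbb Z$ for every $j\ge1$. Next choose a large integer $j_0$, and finally take $g$ small.

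Let $t$ be the multiple of $2\pi/(\Omega|\log\tilde x|)$ nearest to $\tau/g^q$, and let $z_0=\alpha+it$. We work in the disc $|z-z_0|\le1$, where $zg^q=i\tau+O(g^q)$.

Let $d>2j_0$. For an inner site $j$, put $\tilde\nu_j=\nu_{\min(j,d-j)}$ if $\min(j,d-j)<j_0$, and $\tilde\nu_j=\nu_\infty$ otherwise. Since $\nu$ is smooth,

$$\nu(x^j,x^{d-j})-\tilde\nu_j=\mathbf 1_{j\ge j_0}(\nu_j-\nu_\infty)+\mathbf 1_{d-j\ge j_0}(\nu_{d-j}-\nu_\infty)+O(x^d).$$

We assign these three terms to the intervals $[0,j]$, $[j,d]$ and $[0,d]$. Let $n_j=\mathbf 1_{j\in\Gamma}$ and $\rho_j=-\exp(-zg^q\tilde\nu_j)$. Formulas (5) and (9) give

$$Z_d(z)=D^0_d\,|F(M_{0d})|^z\sum_{n\in\{0,1\}^{d-1}}\ \prod_j\rho_j^{n_j}\ \exp\sum_IV_I(n).\tag{11}$$

Here $V_I$ is $\Phi_I+z\Psi_I$, plus the terms just assigned to $I$ multiplied by $-zg^qn_j$. It depends only on the $n_j$ in $I$.

Because $|z|=O(g^{-q})$ and $\theta>x$, we have $|V_I|\le\varepsilon\theta^{|I|}$. The number $\varepsilon$ is as small as we wish when $j_0$ is large and $g$ is small.

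**Step 3: asymptotics of $Z_d$.** Divide the sum in (11) by $\prod_j(1+\rho_j)$. It becomes the average of $\exp\sum V_I$ under a complex product measure of total mass one.

Away from the ends, $\rho_j$ equals $\rho=-\exp(-zg^q\nu_\infty)$, which is close to $+1$. Only boundedly many $\rho_j$ are not close to $+1$, and by the choice of $\tau$ these stay away from $-1$. Keeping the present value of $\theta$, we therefore have

$$\prod_{j\in I}\frac{1+|\rho_j|}{|1+\rho_j|}\le C\theta^{-|I|/4},$$

where $C$ depends on $\tau$ but not on $j_0$.

Expand $\prod_I\big(1+(e^{V_I}-1)\big)$ and merge overlapping intervals. The average factorizes over the merged intervals. The weight of a merged interval $I$ is at most

$$C\theta^{-|I|/4}\,\theta^{|I|/2}\Big[\prod_{I'\subset I}\big(1+2\varepsilon\theta^{|I'|/2}\big)-1\Big]\le C\varepsilon\,\theta^{|I|/8}.$$

By Appendix A, the logarithm of the average is a sum of terms $\phi_I(z)$, bounded by $C\varepsilon\theta^{|I|/16}$. By homogeneity, $\phi_I$ depends only on $|I|$ and on the distances from $I$ to the two ends, truncated at $j_0$. Counting the translates of each interval, this sum equals $d\,\phi(z)+\phi_1(z)$ up to an error exponentially small in $d$, and $|\phi|\le C\varepsilon$.

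Together with (3), this gives

$$Z_d(z)=\mathcal A(z)\,\lambda(z)^d\big(1+O(\theta_1^d)\big),\qquad \lambda(z)=y^m\,\tilde x^{\Omega z}(1+\rho)\,e^{\phi(z)},\tag{12}$$

uniformly in the disc. Here $\mathcal A$ is analytic without zeros, $\theta_1<1$, and the implied constant may depend on $g$.

**Step 4: the pole.** By the definitions of $\alpha$ and $t$, we have $2y^m\tilde x^{\Omega z_0}=1+O(g)$. Hence

$$\lambda(z)=\exp\big[\Omega(z-z_0)\log\tilde x+r(z)\big],$$

where $r$ is analytic, and as small as we wish on the disc by our choices of $\tau$, $j_0$ and $g$.

Rouché's theorem gives a point $z_*$ with $\lambda(z_*)=1$ and $|z_*-z_0|<\min(\delta/2,1/4)$. By Cauchy's estimate $r'$ is small too. So $|\lambda|<1$ on the segment $(z_*,z_*+\frac12]$, which ends in the region of absolute convergence.

On this segment, (12) shows that $\zeta(z)-\mathcal A(z)/(1-\lambda(z))$ is bounded. Thus $\zeta(z)\to\infty$ as $z\to z_*$. This proves (10) and completes the proof of the Theorem. ∎

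## V. Conclusion and perspectives

On weakly perturbed chains, ordering the clusters by magnitude loses essentially all the benefit of their alternating signs. Square-summability of the cluster entropies does not ensure convergence of the entropy. Absolute summability does not ensure that the couplings stay bounded.

The inverse problems involved are easy ones. For chain A with $p=\frac12$ the inverse susceptibility is banded (Appendix B), so the problem is well-conditioned in the sense of [2]. By part (a) of the Theorem, summing whole packets converges geometrically at any given $\xi$ once $g$ is small. This suggests applying the threshold to groups of clusters with a common interaction path.

Our result is asymptotic in $\Theta$, and $g_0$ is not explicit. It does not say that every threshold is bad, nor that the Monte Carlo stopping rule of [2] fails. It shows that lowering $\Theta$ cannot replace such a validation. We have not decided whether the random sign model is correct for a nearest-neighbour chain perturbed by sampling noise alone. Strong perturbations and higher-dimensional lattices also remain open.

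## Appendix A: Polymer gases

We use the Kotecký–Preiss theorem [13] in the following form. Each polymer $\pi$ has a finite support of $|\pi|$ sites and a complex weight $W(\pi)$. Let $\Xi$ be the sum of $\prod W(\pi)$ over families with disjoint supports. Suppose that $a>0$, $b\ge0$ and, for every site $i$,

$$\sum_{\pi\ni i}|W(\pi)|e^{(a+b)|\pi|}\le a.$$

Then $\Xi=\exp\sum_X\phi_X$, where $X$ runs over the unions of connected families of overlapping polymers. Each $\phi_X$ is an analytic function of the weights of the polymers inside $X$, real for real weights, and $\sum_{X\ni i}|\phi_X|e^{b|X|}\le a$.

Suppose that the polymers are intervals, with $|W(I)|\le\varepsilon\theta^{|I|}$ and $\varepsilon$ small. Taking $a=C\varepsilon$ and $e^{-b}=\theta^{1/2}$ gives the *interval gas estimate*

$$\log\Xi=\sum_I\phi_I,\qquad|\phi_I|\le C\varepsilon\,\theta^{|I|/2}.$$

## Appendix B: Analyticity near a Markov chain

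As in [9], we control the direct map by an expansion and then invert it. The base point here is a Markov chain with $x_e\in[0,x]$.

### 1. The direct map

Multiply the law of independent spins of mean $p$ by

$$\prod_e(1+x_es_{e-1}s_e)\prod_i(1+h_{ii}s_i)\prod_{i<j}(1+h_{ij}s_is_j),\tag{B1}$$

where $h$ is complex and symmetric. Let $Z$ be the total mass. At $h=0$ this is the Markov chain. For small real $h$ it is an Ising measure after normalization.

Expanding the products writes $Z$ as a gas of connected graphs. A graph in which some spin appears exactly once has weight zero. So every polymer contains an $h$-edge, counting $h_{ii}$ as a loop. Its weight is at most $\prod x_e\prod(s_{\max}^6|h_{ij}|)$, where $s_{\max}=\max|s_i|$, since sites untouched by $h$-edges contribute $\langle s^2\rangle=1$.

Such a graph consists of runs of chain bonds, possibly single sites, tied together by $h$-edges. Choose $a>0$ with $xe^{3a}<1$, and explore the graph run by run from a site $i$. Let $T_n$ bound the sum of these majorants, multiplied by $e^{2a|\pi|}$, over graphs explored within $n$ generations. We may take $T_0=0$ and

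$$T_{n+1}=\sum_{I\ni i}x^{|I|-1}\exp\Big[|I|\big(2a+s_{\max}^6\|h\|(1+T_n)\big)\Big].$$

For small $\|h\|$, induction bounds all $T_n$ by $\sum_{I\ni i}x^{|I|-1}e^{3a|I|}<\infty$. Since each polymer contains an $h$-edge, reducing $\|h\|$ further gives the condition of Appendix A with $b=a$.

Hence $|\log Z|\le Cn$ on a ball $\|h\|<h_0$ independent of $n$. The terms of $\log Z$ involving $h_{ii}$ sum to at most $a$, so $|\langle s_i\rangle|\le C$ on a smaller ball.

Now differentiate $\langle s_i\rangle$ with respect to all the external fields at once, in a direction with arbitrary components of modulus one. Cauchy's estimate bounds $\sum_j|\langle s_is_j\rangle-\langle s_i\rangle\langle s_j\rangle|$ by $C$. The map from $h$ to the means and connected correlations is therefore analytic and bounded in the norm $\|\cdot\|$, uniformly in $n$.

### 2. Inversion

The derivative of this map at $h=0$ is the covariance matrix $\chi$ of the $s_i$ and $s_is_l$. The sparsity of $\chi^{-1}$ for a uniform chain was found in [2]. In the present setting, define

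$$u_{il}=(s_i-x_{i+1}s_{i+1})(s_l-x_ls_{l-1})\qquad(l\ge i+2).\tag{B2}$$

Let $u_{i,i+1}$ be $s_is_{i+1}$ minus its projection on $1,s_i,s_{i+1}$. Let $u_{ii}=s_i-x_is_{i-1}$, with the second term omitted at the first site.

For $i<l$, the function $u_{il}$ has zero conditional mean given the spins to the left of $l$, and also given those to the right of $i$. The $u_{ii}$ are martingale differences. So all the $u$'s are orthogonal. Their variances are bounded below, since $x<1$.

The $u$'s are obtained from the monomials by a bounded unitriangular matrix $\Lambda$, which shifts each index by at most one. Therefore $\chi^{-1}=\Lambda^T\operatorname{diag}(\langle u^2\rangle^{-1})\Lambda$ is uniformly bounded.

The contraction mapping theorem now gives an analytic inverse $h(M)$, with zero means, on a ball of radius $\eta$ independent of $n$. The entropy is $\log Z$ minus the averaged logarithms of the one- and two-spin factors. These averages are linear in the data, so $|S|\le Cn$. Extensions from different balls agree, because they agree on real data.

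For the reference entropy, $(M^0)^{-1}$ is tridiagonal and bounded, and

$$\log\det M=\log\det M^0+\operatorname{tr}\log\big(1+(M^0)^{-1}(M-M^0)\big).$$

This proves the first part of Lemma 1.

### 3. The two chains

For chain B, the rest of Lemma 1 and formulas (3) follow from the product formula.

Chain A differs from a Markov chain by small fields and small couplings of range two, which are analytic in the parameters. It has the form (B1) with $\|h\|$ small, so the rest of Lemma 1 follows from the bound on the direct map.

To first order in $g$, the uniform chain A has density $1+gx^2\sum_ju_{j-1,j+1}/\langle u_{j-1,j+1}^2\rangle$ relative to the Markov chain. The average $\langle s_0s_ru_{j-1,j+1}\rangle$ equals $x^{r-2}\langle u_{j-1,j+1}^2\rangle$ for $0<j<r$, and vanishes otherwise. This gives the first formula in (3).

The second formula follows by analytic perturbation of the $4\times4$ transition matrix. Its eigenvalues at $g=0$ are $1,x,0,0$, and the eigenvalue $1$ does not contribute.

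Finally, take $p=\frac12$ in chain A. The conditional mean of a spin given one side is an odd function of two spins, hence linear. Replace the two factors of (B2) by the corresponding innovations for $l\ge i+3$. For $l=i+2$, take $s_is_l$ minus its projection on $1,s_is_{i+1},s_{i+1}s_l$. For $l=i+1$ and $l=i$, take the innovations of $s_is_{i+1}$ and of $s_i$. These functions are again local and orthogonal, so $\chi^{-1}$ is banded.

## Appendix C: Two perturbative calculations

Let $P_0$ be a positive Ising measure on a fixed finite set. Let $\Pi$ be the orthogonal projection in $L^2(P_0)$ onto the span of $1,s_i,s_is_j$. A small change of the data is represented by the element $X$ of this span for which $(1+X)P_0$ has the new moments.

The new fit has density $1+X+X'$ with $\Pi X'=0$, and minimizes the relative entropy to $P_0$. Expanding this relative entropy gives $X'=\frac12(1-\Pi)X^2+O(X^3)$. If the change leaves the mean of $\log P_0$ fixed, we obtain

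$$S-S(P_0)=-\tfrac12\langle X^2\rangle+\tfrac16\langle X^3\rangle+\tfrac1{24}\langle X^4\rangle-\tfrac18\langle(\Pi X^2)^2\rangle+O(X^5).\tag{C1}$$

### 1. A weak bond: proof of Lemma 3

Split $A\subset\Gamma$ into its parts $L,R$ on the two sides of the bond, both assumed nonempty. Let $P_0$ be the product of their fits, and let $Y$ be the block of correlations between them. Put

$$\varphi=M_L^{-1/2}s_L,\qquad\psi=M_R^{-1/2}s_R,\qquad\hat Y=M_L^{-1/2}YM_R^{-1/2}.$$

Then $X=\varphi^T\hat Y\psi$. Let $\kappa^L,\kappa^R$ be the cumulant tensors of $\varphi,\psi$, and set

$$\mathcal K_n=\sum\kappa^L_{a_1\dots a_n}\kappa^R_{b_1\dots b_n}\hat Y_{a_1b_1}\cdots\hat Y_{a_nb_n},\qquad t_n=\operatorname{tr}(\hat Y\hat Y^T)^n.$$

We have $\langle X^2\rangle=\mathcal K_2=t_1$ and $\langle X^3\rangle=\mathcal K_3$. The change in $S_{MF}$ is $-t_1/2-t_2/4+O(Y^6)$.

For $p=\frac12$, the measure $P_0$ is invariant under reversal of either side. So $\mathcal K_3=0$, and

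$$\Pi X^2=\varphi^T\hat Y\hat Y^T\varphi+\psi^T\hat Y^T\hat Y\psi-t_1.$$

Put $c_L=\sum\kappa^L_{abcd}(\hat Y\hat Y^T)_{ab}(\hat Y\hat Y^T)_{cd}$, and define $c_R$ likewise. Then

$$\langle X^4\rangle=\mathcal K_4+3(c_L+c_R)+3t_1^2+6t_2,\qquad\langle(\Pi X^2)^2\rangle=c_L+c_R+t_1^2+4t_2.$$

The fourth-order term of (C1) is thus $\mathcal K_4/24-t_2/4$. In all three cases,

$$S^*_A-S^*_L-S^*_R=\pm\mathcal K_\Omega/\Omega!+O(Y^{\Omega+1}),$$

with the minus sign only for $\Omega=2$. The terms $S_L^*$ and $S_R^*$ cancel in (1).

By (2), $Y=w_e^k\,vv'^T$, where $v$ depends on the left side and $v'$ on the right side. So $\mathcal K_\Omega$ is $w_e^{k\Omega}$ times a left factor times a right factor. Summing over $L$ and $R$ proves case (4a). One derivative in the data lowers the order in $Y$ by at most one, which gives the statement on $\Delta J$.

In case (4b) we differentiate in a direction whose cross block is $w_e\,\tilde v\tilde v'^T$, again with a left and a right vector. Replacing one factor $Y$ in $\mathcal K_\Omega$ by this block gives a factorized term of order $w_e^{k(\Omega-1)+1}$. All other terms are $O(w_e^{k\Omega})$, and $k\Omega\ge m+1$. ∎

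### 2. The splitting: proof of (8)

Fix $A\subset\Gamma$. Let $P_0$ be the Markov chain on $A$ with the exact correlations between consecutive elements. We expand $X$ in the orthogonal functions (B2) of this chain. Let $\beta$ denote the average of such a function $u$ in the data, so that $X=\sum\beta u/\langle u^2\rangle$.

For three consecutive elements $i<j<l$ of $A$, put $a=M_{ij}$ and $b=M_{jl}$. By (3), $\beta=M_{il}-ab=gab+O(g^2)$. Conditioning on $s_j$ gives

$$\langle u^2\rangle=Q:=Q_0+\gamma^2ab(1-a)(1-b),\qquad Q_0=(1-a^2)(1-b^2).$$

For a longer pair $i<l$, let $j<j'$ be the elements next to $i$ and $l$. Then

$$\beta=M_{il}-M_{ij}M_{jl}-M_{ij'}M_{j'l}+M_{ij}M_{jj'}M_{j'l}=O(g^2),$$

again by (3). Thus $\langle X^2\rangle=\sum_{\rm triples}\beta^2/Q+O(g^4)$.

For the reference entropy we use the identity $\det M=\prod_{i<l}(1-\varrho_{il}^2)$, where $\varrho_{il}$ is the partial correlation given the elements in between. For a triple, $\varrho^2=\beta^2/Q_0$. For a longer pair, both factors of (B2) have covariance $O(g)$ with the elements in between, so $\varrho=O(g^2)$. Hence $S_{MF}$ differs from its value at $P_0$ by $-\frac12\sum_{\rm triples}\beta^2/Q_0+O(g^4)$.

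If $\Omega=4$, then $Q=Q_0$ and the quadratic terms cancel. In that case $u=(s_is_j-a)(s_js_l-b)$ is a product of independent centred bond variables. Mixed third moments of distinct triples vanish, and $\langle u^3\rangle=4abQ_0$.

In all cases, up to a sum of single-site terms,

$$S^*_A=\sum_{\text{consecutive pairs}}F(M_{ij})+g^q\sum_{\text{consecutive triples}}T(x^{j-i},x^{l-j})+O(g^{q+1}),$$

where, for $\Omega=2,3,4$ respectively,

$$T(a,b)=-\frac{a^2b^2}{2Q},\qquad\frac{\gamma^2a^3b^3(1-a)(1-b)}{2QQ_0},\qquad\frac{2a^4b^4}{3Q_0^2}.$$

In (1), a pair or a triple survives only if its end points are $0$ and $d$. Its coefficient is then $(-1)^K$ or $-(-1)^K$, respectively. This is (8), with $\nu(a,b)=T(a,b)/F(ab)$. The function $\nu$ is symmetric, smooth and positive on $[0,x]^2$, with $\nu(0,0)=1,3,4$ in the three cases. ∎
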